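# ON SHARP CONSTANTS IN ORACLE INEQUALITIES FOR THE AKAIKE METHOD

Claude

*Autonomous unpublished manuscript*

We consider least squares polynomial fitting with the degree chosen by Akaike's criterion, and determine the best constants in the oracle inequality of Cao and Golubev (2005) at both ends of its range. The worst ratio of the risk to the oracle risk is found exactly: it is $2.28\ldots$, or $3.56\ldots$ if the constant fit is allowed. We also obtain a two-sided approximation of the excess risk that is valid for every regression function. It identifies the best constant in the second order term, which lies between $1.47$ and $2$, in place of $\sqrt{24}$.

Key words: polynomial fitting, Akaike's criterion, oracle inequality, oracle efficiency, random walk, Wiener process.

2020 Mathematics Subject Classification: Primary 62G05, 62G20; secondary 60G50, 62C20.

## 1. Introduction

This paper asks how much is lost when the degree of a fitting polynomial is chosen from the data. An unknown function is observed at $n$ distinct design points with independent $\mathcal N(0,\sigma^2)$ errors. Expanding the data in the polynomials orthonormal for the empirical measure of the design gives the equivalent model

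$$Z_k=\theta_k+\varepsilon\xi_k,\qquad k=0,\dots,n-1,$$

where $\varepsilon=\sigma/\sqrt n$ and the $\xi_k$ are i.i.d. $\mathcal N(0,1)$. The least squares fit of degree $q$ becomes $h^qZ$, with the projection filter $h^q_k=\mathbf 1(k\le q)$. Its mean square risk is

$$R(\theta,q)=\varepsilon^2(q+1)+\sum_{k>q}\theta_k^2 .$$

We fix $m\ge1$ and allow the degrees $m-1\le q\le n-1$. Cao and Golubev (2005) take $m=2$, while $m=1$ also admits the constant fit. The oracle risk is $R(\theta)=\min_qR(\theta,q)$. The method of Akaike (1973) and Mallows (1973) uses the filter $\bar h^A=h^{\hat q}$, where

$$\hat q=\arg\min_q\Big\{\sum_{k>q}Z_k^2+2\varepsilon^2(q+1)\Big\}.$$

Shibata (1981) established the asymptotic efficiency of this method. Kneip (1994) bounded its excess over the oracle risk by $C\varepsilon\sqrt{R(\theta)}+C\varepsilon^2$. Theorem 1 of Cao and Golubev (2005) gives explicit constants: for $\gamma\in(0,1)$,

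$$\mathbf E_\theta\|\bar h^AZ-\theta\|^2\le\frac{R(\theta)}{1-\gamma}+\frac{2\varepsilon^2}{1-\gamma}\Big[\frac1\gamma+\frac1{U^{-1}(\gamma/2)}\Big],\tag{1}$$

where $U(x)=-1-\log(1-2x)/(2x)$. For large $R(\theta)/\varepsilon^2$, the resulting second order term is $\varepsilon\sqrt{24R(\theta)}$.

Later work went in two directions. Tibshirani and Rosset (2019), Cauchois, Ali and Duchi (2021) and Bellec and Zhang (2021) bound the cost of unbiased risk minimization in more general families. Chernousova, Golubev and Krymova (2013) and Bellec and Yang (2020) replace selection by averaging, and reduce the remainder to a logarithmic and a constant multiple of $\varepsilon^2$, respectively. No rule that selects a degree can have such a remainder (see Proposition 1).

We study the Akaike method itself. The smallest admissible coefficient of $\varepsilon^2$ in (1) is

$$a(\gamma)=\sup_{n,\theta}\ \varepsilon^{-2}\Big[\mathbf E_\theta\|\bar h^AZ-\theta\|^2-\frac{R(\theta)}{1-\gamma}\Big].$$

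We compute it exactly for $\gamma\ge32/57$ and asymptotically as $\gamma\to0$. We also approximate the excess risk at each individual $\theta$.

For pure noise, the Akaike method has long been analysed by random walk identities; see Shibata (1976) and Woodroofe (1982). Our constant $c_0$ below comes from that theory. To our knowledge, it had not been shown that pure noise is the least favourable case.

Section 2 states the results, Section 3 proves them, and Section 4 compares them numerically with (1).

## 2. Oracle Inequalities

We use the normalized quantities

$$r=r(\theta)=\frac{R(\theta)}{\varepsilon^2}-m\ \ge 0,\qquad \mathcal E(\theta)=\frac{\mathbf E_\theta\|\bar h^AZ-\theta\|^2-R(\theta)}{\varepsilon^2}.$$

The letter $C$ denotes absolute constants.

2.1. THE WORST ORACLE EFFICIENCY. Let

$$c_0=\sum_{k\ge1}\mathbf P(\chi^2_{k+2}>2k)\approx2.568 .$$

**Theorem 1.** *For all $n$ and $\theta\in\mathbb R^n$,*

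$$\mathcal E(\theta)\le c_0+1.28\,r(\theta),\tag{2}$$

*and $\mathcal E(0)\to c_0$ as $n\to\infty$. Consequently,*

$$a(\gamma)=c_0-\frac{m\gamma}{1-\gamma}\qquad\text{whenever }\ \frac1{1-\gamma}\ge2.28,$$

*and for $m\in\{1,2\}$,*

$$\sup_{n,\theta}\frac{\mathbf E_\theta\|\bar h^AZ-\theta\|^2}{R(\theta)}=1+\frac{c_0}m .$$

Thus, for $m=1,2$, the worst efficiency over all sample sizes and regression functions is the limiting efficiency at a polynomial of the smallest allowed degree.

2.2. THE SECOND ORDER TERM. The excess risk depends on the shape of the whole risk curve

$$\Delta(q)=\varepsilon^{-2}[R(\theta,q)-R(\theta)].$$

Let $W$ be a Wiener process with $\mathbf EW^2(t)=6t$. Let $\tilde\tau$ maximize $W(q)-\Delta(q)$ over the allowed degrees, and put

$$\mathcal B(\theta)=\mathbf E\big[\Delta(\tilde\tau)+\tfrac13W(\tilde\tau)\big].$$

**Theorem 2.** *For all $n$ and $\theta\in\mathbb R^n$ we have $\mathcal B(\theta)\ge0$ and, with $\ell=\log(r+3)$,*

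$$|\mathcal E(\theta)-\mathcal B(\theta)|\le C\big[\ell\,\mathcal B(\theta)^{3/4}+\ell^4\big].$$

So $\mathcal E/\mathcal B\to1$ whenever $\mathcal B/\ell^4\to\infty$. For regularly decreasing coefficients, this shows that the remainder in (1) is too large in order.

**Corollary 1.** *Fix $\alpha>1$. Let $\theta_k^2=\varepsilon^2(Q/k)^\alpha$ for $k\ge1$, where the integer $Q\to\infty$ and $n\ge2Q$. Then $r\asymp Q$ and*

$$\mathcal E(\theta)\sim\tfrac73\,\mathbf EY^2\,(72Q/\alpha)^{1/3},$$

*where $Y$ maximizes $w(u)-u^2$ for a standard two-sided Wiener process $w$.*

2.3. THE BEST CONSTANT IN THE SECOND ORDER TERM. Define

$$\kappa=\sup_{T,g}\ \mathbf E\big[g(\tau_g)+\tfrac13W(\tau_g)\big],\qquad \tau_g=\arg\max_{t\in T}[W(t)-g(t)].\tag{3}$$

The supremum runs over finite sets $T\subset[0,1]$ and functions $g$ on $T$ with $\min g=0$.

**Theorem 3.** *We have $1.47<\kappa<2$. For all $n$ and $\theta\in\mathbb R^n$,*

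$$\mathcal E(\theta)\le\kappa\sqrt r+C(r+3)^{3/8}\log(r+3).\tag{4}$$

*The constant $\kappa$ is optimal: $\sup_{n,\theta:\,r(\theta)=r}\mathcal E(\theta)\sim\kappa\sqrt r$ as $r\to\infty$. Hence $a(\gamma)\sim\kappa^2/(4\gamma)$ as $\gamma\to0$.*

Since $\kappa<2$, the next bound shows that no other choice of the degree can reduce this constant by a factor of $\sqrt\pi$ or more.

**Proposition 1.** *Let $n=m+N$ and $N\to\infty$. For every data-driven degree $\tilde q$,*

$$\sup_{\theta:\,r(\theta)\le N}\varepsilon^{-2}\big[\mathbf E_\theta\|h^{\tilde q}Z-\theta\|^2-R(\theta)\big]\ge\big(2/\sqrt\pi+o(1)\big)\sqrt N .$$

## 3. Proofs

Set $\varepsilon=1$. The first $m$ coordinates add $m$ to every risk and do not affect the Akaike choice. We delete them, number the others $1,\dots,N$, and let $q\in\{0,\dots,N\}$ count the retained ones. Put

$$L(q)=\sum_{k\le q}\xi_k^2+\sum_{k>q}\theta_k^2,\qquad S_q=\sum_{k\le q}(Z_k^2-2).$$

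The method selects the almost surely unique maximizer $\tau$ of $S_q$. If $q^*$ minimizes $\mathbf EL(q)$, then

$$r=q^*+\sum_{k>q^*}\theta_k^2,\qquad \mathcal E=\mathbf E[L(\tau)-L(q^*)].$$

We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

Three lemmas are needed for Theorem 1. The first two control overfitting and the third controls underfitting. Let $\eta_k$ be i.i.d. $\mathcal N(0,1)$ and $S^0_t=\sum_{k\le t}(\eta_k^2-2)$, $t\ge0$. We use the following classical identities (Feller (1971), Chapters XII and XVIII):

$$\mathbf E\max_{t\le N}S^0_t=\sum_{k\le N}\frac{\mathbf E(S^0_k)_+}k,\qquad \mathbf E\,\arg\max_{t\le N}S^0_t=\sum_{k\le N}\mathbf P(S^0_k>0),\tag{5}$$

$$-\log\big(1-\mathbf Ez^Te^{-\lambda H}\big)=\sum_{k\ge1}\frac{z^k}k\,\mathbf E\big[e^{\lambda S_k^0};S_k^0<0\big],\qquad 0<z\le1,\ \lambda>0.\tag{6}$$

Here $T$ is the first time at which the walk is negative, and $H=-S_T^0$.

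**Lemma 1.** *For $x\ge0$, let $\nu(x)$ be the last $t$ with $S^0_t\ge\max_{u\ge0}S_u^0-x$. Then*

$$\mathbf E\sum_{k\le\nu(x)}\eta_k^2=\sum_{k\ge1}\mathbf P(\chi^2_{k+2}+x>2k).$$

*Proof.* We have $\sum_{k\le t}\eta_k^2=S_t^0+2t$ and $\mathbf E\chi_k^2f(\chi_k^2)=k\,\mathbf Ef(\chi^2_{k+2})$. The case $x=0$ therefore follows from (5) by monotone convergence.

For $x>0$ we use time reversal as in Tanaka (1989). Put $\nu_0=\nu(0)$ and $\nu_l=\arg\max_{t>\nu_{l-1}}S_t^0$. Define

$$T_l=\nu_l-\nu_{l-1},\qquad H_l=S^0_{\nu_{l-1}}-S^0_{\nu_l}.$$

The event $\{\nu_0=u,T_1=d_1,\dots,T_l=d_l\}$ imposes conditions on disjoint blocks of increments. Those on the initial block and on the final infinite block have joint probability $\mathbf P(\nu_0=u)$. On an intermediate block of length $d$, the condition on the partial sums is $s_d<0$ and $s_i<s_d$ for $0<i<d$. This says that the reversed block first becomes negative at time $d$. Hence the pairs $(T_l,H_l)$ are independent copies of $(T,H)$.

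The time $\nu(x)$ is the last $\nu_l$ with $H_1+\dots+H_l\le x$. Thus

$$\mathbf E\sum_{\nu_0<k\le\nu(x)}\eta_k^2=\sum_{l\ge1}\mathbf E[2T_l-H_l;\ H_1+\dots+H_l\le x].$$

The Laplace–Stieltjes transform of this function of $x$ is

$$\frac{\mathbf E(2T-H)e^{-\lambda H}}{1-\mathbf Ee^{-\lambda H}}=\sum_{k\ge1}\frac1k\,\mathbf E\big[(2k+S_k^0)e^{\lambda S_k^0};S_k^0<0\big].$$

The equality follows by applying $2z\partial_z+\partial_\lambda$ to (6) and letting $z\uparrow1$. By uniqueness of the transform, the function equals $\sum_k\mathbf P(2k-x\le\chi^2_{k+2}<2k)$. Adding the case $x=0$ finishes the proof. $\square$

**Lemma 2.** *Let $c_j=\sum_{k\ge1}\mathbf P(\chi^2_{k+2j+2}>2k)$. For all integers $j\ge0$,*

$$c_j+2e^{-2}j\le c_0+2.56\,j.$$

*Proof.* By the exponential Markov inequality, the $k$th term is at most $\min\{1,2^{j+1}(2/e)^{k/2}\}$. So $c_j=O(j+1)$.

Let $X_k=X_0+S_k^0$, where $X_0\sim\chi^2_{2j+2}$ is independent of the walk. Then

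$$\mathbf E(X_{k-1})_+\ge\mathbf E[X_{k-1};X_k>0]=\mathbf E(X_k)_++2\mathbf P(\chi^2_{k+2j+2}>2k)-\mathbf P(\chi^2_{k+2j+4}>2k).$$

Summing over $k$ gives $2j+2\ge2c_j-c_{j+1}$. For $d_j=c_j-2j-4$ this reads $d_{j+1}\ge2d_j$. Since $d_j=O(j+1)$, no $d_j$ is positive, that is, $c_j\le2j+4$.

As $c_0>2.56$ and $2e^{-2}<0.271$, this proves the claim for $j\ge5$. For $1\le j\le4$ it suffices to have $c_j<2j+2.8$. Direct summation, with the geometric tail bound above, gives $c_1,\dots,c_4=4.5,\ 6.5,\ 8.5,\ 10.5$ to one decimal place. $\square$

**Lemma 3.** *Let $Z=\theta+\xi$ with $\xi\sim\mathcal N(0,1)$. If $0\le s\le t$ and $t\ge\sqrt2$, then*

$$\mathbf E[\theta^2-\xi^2;|Z|<s]+2-\mathbf E\min(Z^2,t^2)\le1.28 .$$

*Proof.* We may assume $\theta\ge0$ and $t=\max(s,\sqrt2)$. Denote the left-hand side by $F(s)$.

*The case $s\ge\sqrt2$.* Since $\theta^2-\xi^2-Z^2=-2\xi Z$, integration by parts gives

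$$F(s)=f(s-\theta)+f(s+\theta),\qquad f(x)=2s\varphi(x)-(s^2-2)\bar\Phi(x).$$

If $\theta^2\le1/2$, the functions $s\varphi(s\pm\theta)$ decrease on $s\ge\sqrt2$. Hence

$$F(s)\le4\sqrt2\,\varphi(\sqrt2)\,e^{-\theta^2/2}\cosh(\sqrt2\theta)\le4e^{-3/4}/\sqrt\pi<1.07 .$$

If $\theta^2>1/2$, put $x_0=(s^2-2)/(2s)$, so that $s=x_0+\sqrt{x_0^2+2}\le\sqrt2e^{x_0/\sqrt2}$. The function $x\mapsto\mathbf E(\xi-x)_+$ is log-concave, and therefore

$$f(x)=2s\,\mathbf E[\xi-x_0;\xi>x]\le2s\,\mathbf E(\xi-x_0)_+\le2s\varphi(0)e^{-x_0\sqrt{\pi/2}}\le2/\sqrt\pi .$$

Also $f(s+\theta)\le2\sqrt2\varphi(3/\sqrt2)$. So $F(s)\le2(1+e^{-9/4})/\sqrt\pi<1.25$.

*The case $s<\sqrt2$.* Conditioning on $|Z|$ gives

$$F(s)=\mathbf E[G(|Z|);|Z|<s]+\mathbf E(2-Z^2)_+,\qquad G(z)=2\theta z\tanh(\theta z)-z^2.$$

The ratio $G(z)/z^2$ is nonincreasing and at most $2\theta^2-1$. Moreover, $|Z|$ increases stochastically with $\theta$. We distinguish three ranges.

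- If $\theta^2\le1/2$, then $G\le0$, so $F(s)\le\mathbf E(2-\xi^2)_+<1.26$.
- If $\theta^2\ge3/4$, then $G(\sqrt2)>0$, so $F(s)\le F(\sqrt2)$.
- If $1/2<\theta^2<3/4$, then $F(s)\le\mathbf E[2-Z^2/2;Z^2<2]$. This is at most its value at $\theta^2=1/2$, which is $1.273\ldots$ $\square$

3.1. PROOF OF THEOREM 1. Write $\mathcal E=\mathcal E_-+\mathcal E_+$, where

$$\mathcal E_-=\sum_{k\le q^*}\mathbf E[\theta_k^2-\xi_k^2;\tau<k],\qquad \mathcal E_+=\sum_{k>q^*}\mathbf E[Z_k^2-2\theta_kZ_k;\tau\ge k].$$

*Underfitting.* Put $D_k=\max_{u\le k}S_u-S_k$ and $M_k=\max_{u\ge k}S_u-S_k$. Almost surely,

$$\{\tau<k\}=\{Z_k^2<2+D_{k-1}-M_k\},\qquad D_k-D_{k-1}=2-\min(Z_k^2,\,2+D_{k-1}).$$

The pair $(D_{k-1},M_k)$ is nonnegative and independent of $Z_k$. Applying Lemma 3 conditionally on it, we get

$$\mathbf E[\theta_k^2-\xi_k^2;\tau<k]+\mathbf E(D_k-D_{k-1})\le1.28 .$$

Since $D_0=0\le D_{q^*}$, summation yields $\mathcal E_-\le1.28\,q^*$.

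*Overfitting.* For $k>q^*$ we use the Poisson representation of the noncentral chi-square law. Thus $Z_k^2$ is the sum of $\eta_{k-q^*}^2$ and of $J_k$ variables with law $\chi_2^2$, where $J_k$ is Poisson with mean $\theta_k^2/2$ and all these variables are independent.

The density of $|Z_k|$ is proportional to $\varphi(z)\cosh(\theta_kz)$, and $J_k$ indexes the terms in the power series of the hyperbolic cosine. Therefore

$$\mathbf E\big[2J_k\mid|Z_k|=z\big]=\theta_kz\tanh(\theta_kz)=\mathbf E\big[\theta_kZ_k\mid|Z_k|=z\big].$$

As $\tau$ depends only on the squares of the data,

$$\mathcal E_+=\mathbf E\sum_{q^*<k\le\tau}(Z_k^2-4J_k).$$

Condition on all the $J_k$, and let $j$ be their sum. Denote the $\chi_2^2$ variables by $\omega_1,\dots,\omega_j$ and their sum by $\Gamma$.

We claim that $t=\tau-q^*$ satisfies $t\le\nu(\Gamma)$. This is clear if $t\le\nu(0)$. Otherwise $q^*+\nu(0)$ is an allowed value of $q$, and $S_\tau\ge S_{q^*+\nu(0)}$ gives $S_t^0+\Gamma\ge\max_uS_u^0$. This proves the claim, and so

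$$\sum_{q^*<k\le\tau}(Z_k^2-4J_k)\le\sum_{k\le\nu(\Gamma)}\eta_k^2+\sum_{i\le j}(\omega_i-4)_+ .$$

The variable $\Gamma\sim\chi^2_{2j}$ is independent of the $\eta_k$. By Lemmas 1 and 2, the right-hand side has conditional mean $c_j+2e^{-2}j\le c_0+2.56j$. Averaging over the $J_k$ gives

$$\mathcal E_+\le c_0+1.28\sum_{k>q^*}\theta_k^2 .$$

This proves (2).

For $\theta=0$ we have $r=0$, and (5) gives $\mathcal E(0)=\sum_{k\le N}\mathbf P(\chi^2_{k+2}>2k)\to c_0$. The two remaining assertions follow because $1.28\le\gamma/(1-\gamma)$ and $1.28\le c_0/m$, respectively. $\square$

3.2. PROOF OF THEOREM 2. We begin with a coupling.

**Lemma 4.** *For $t=0,\dots,p$, put*

$$A(t)=\sum_{k\le t}(\xi_k^2-1),\qquad B(t)=2\sum_{k\le t}\theta_k\xi_k,\qquad\beta(t)=\sum_{k\le t}\theta_k^2,$$

*and $\sigma_t^2=1+\sqrt t+|\beta(t)-t|$. On an extended probability space there are independent standard Wiener processes $W_1,W_2$ and a variable $K$ with $\mathbf EK^2\le C\log(p+2)$ such that*

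$$|A(t)-\sqrt2W_1(t)|+|B(t)-2W_2(t)|\le K\sigma_t,\qquad t=0,\dots,p.$$

*Proof.* Put $v(t)=t+\beta(t)$. Let the knots $0=t_0<t_1<\dots$ be the distinct values of $\min\{t:v(t)\ge j^2\}$, $j=0,1,\dots$, as long as these exist. If $t_i$ is the last knot not exceeding $t$, then

$$i\le\sqrt{v(t)}\le C\sigma_t^2,\qquad v(t)-v(t_i)\le2\sqrt{v(t)}+1\le C\sigma_t^2.\tag{7}$$

Consider a block $(t_{i-1},t_i]$ of length $d$. Rotate its noise vector so that the first coordinate $g_i$ is taken along the signal of the block, or in any direction if that signal vanishes. The increment of $B$ is then $2g_i\sqrt{\beta(t_i)-\beta(t_{i-1})}$.

Realize the other $d-1$ coordinates as the value at time 1 of a $(d-1)$-dimensional Wiener process $X$. By Itô's formula, the increment of $A$ is

$$g_i^2-1+2\int_0^1|X_s|\,\mathrm dw_s ,$$

where $w$ is a scalar Wiener process independent of $g_i$. The variable $G_i=2\int_0^1\sqrt{sd}\;\mathrm dw_s$ has law $\mathcal N(0,2d)$ and is independent of $g_i$. It differs from the increment of $A$ by a centered variable of variance

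$$2+2\mathbf E(\chi_{d-1}-\sqrt d)^2\le2+2\mathbf E(\chi^2_{d-1}-d)^2/d\le6.$$

Do this independently in all blocks. Set $\sqrt2W_1(t_i)=G_1+\dots+G_i$ and $2W_2(\beta(t_i))=B(t_i)$. Complete both processes by independent Brownian bridges and independent continuations.

The error at $t$ is bounded by terms of three kinds.

First, Doob's inequality on dyadic ranges of $i$ gives
$$\mathbf E\max_{i\ge1}|A(t_i)-\sqrt2W_1(t_i)|^2/i\le C\log(p+2).$$

Second, by (7) and Bernstein's inequality,
$$\mathbf P\big(|A(t)-A(t_i)|>x\sigma_t\big)\le2e^{-x^2/C}+2e^{-xt^{1/4}/C}.$$
For $x\ge1$, the sum of these bounds over $1\le t\le p$ is at most $2pe^{-x^2/C}+Ce^{-x/C}$.

Third, the variables $W_1(t)-W_1(t_i)$, $B(t)-B(t_i)$ and $W_2(t)-W_2(\beta(t_i))$ are centered Gaussian, with variances at most $C\sigma_t^2$ by (7).

After division by $\sigma_t$, the maximum over $t$ of each term thus has second moment at most $C\log(p+2)$. $\square$

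*Proof of Theorem 2.* We index the models by $t=q-q^*$ and write $\Delta(t)$, $\tau$, $\tilde\tau$ accordingly. Define $A(t),B(t),\beta(t)$ by summing over the coordinates between $q^*$ and $q^*+t$, and change the signs of $A$ and $B$ for $t<0$. Then

$$\tau=\arg\max(A+B-\Delta),\qquad\mathcal E=\mathbf E[\Delta(\tau)+A(\tau)],$$

$$\big|\beta(t)-|t|\big|=\Delta(t),\qquad0\le q^*+t\le r+\Delta(t).\tag{8}$$

Recentering $W$ at $q^*$ does not change $\mathcal B$. After recentering, $W(\tilde\tau)\ge\Delta(\tilde\tau)\ge0$, so $\mathcal B\ge0$.

*Step 1: truncation.* Put $\rho=r+3$ and $I=\{t:\Delta(t)\le\rho^{3/4}\}$. By (8), $I\subset[-2\rho,2\rho]$ and $|I|\le2\rho$. Let $\mathcal E_0$ and $\mathcal B_0$ be defined as $\mathcal E$ and $\mathcal B$, but with maximization over $I$.

For $t\notin I$ we have $|t|+\beta(t)\le5\Delta(t)^{4/3}$. Hence

$$\mathbf P(\tau=t)\le\mathbf P\{A(t)+B(t)\ge\Delta(t)\}\le2e^{-\Delta(t)^{2/3}/C}.$$

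For such $t$, the $L^2$ norms of $\Delta(t)+A(t)$ and of $\max_I|\Delta+A|$ are at most $C\Delta(t)$. By (8), at most $3x^{4/3}$ points outside $I$ have $\Delta\le x$. The Cauchy–Schwarz inequality gives

$$|\mathcal E-\mathcal E_0|\le C\sum_{t\notin I}\Delta(t)e^{-\Delta(t)^{2/3}/C}\le C.$$

In the same way, $|\mathcal B-\mathcal B_0|\le C$. Put $b=1+\mathcal B_0$.

*Step 2: smoothness of the Gaussian problem.* Let $\psi(s)=\mathbf E\max_I(W-s\Delta)$, let $\tau_s$ be the maximizer, and put $\zeta(s)=\mathbf EW(\tau_s)$. Then $\psi'(s)=-\mathbf E\Delta(\tau_s)$ and $\zeta=\psi-s\psi'$. In particular,

$$\mathcal B_0=\tfrac13\psi(1)-\tfrac43\psi'(1),\qquad0\le\psi(1)\le\zeta(1)\le3b,\qquad|\psi'(1)|\le b.\tag{9}$$

Since $\psi(1)\ge\mathbf EW(t)_+-\Delta(t)$, we also have

$$\sqrt{|t|}\le C(b+\Delta(t)),\qquad t\in I.\tag{10}$$

Consider $F(f)=\mathbf E\max_{t\in I}[W(t)+f_t]$. The derivative $\partial_uF$ is the distribution function of the nondegenerate Gaussian vector $(W(t)-W(u))_{t\ne u}$, evaluated at $(f_u-f_t)_{t\neq u}$. So $F$ is smooth. For $u\ne t$, the quantity $p_{ut}=-\partial_u\partial_tF$ lies between zero and the density of $W(t)-W(u)$ at $f_u-f_t$.

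The rows of the Hessian of $F$ sum to zero, because $\sum_u\partial_uF=1$. At $f=-s\Delta$, the chain rule and Gaussian integration by parts therefore give

$$\psi''(s)=\sum_{u<t}p_{ut}[\Delta(t)-\Delta(u)]^2,\qquad\zeta(s)=6\sum_{u<t}p_{ut}(t-u).$$

Let $1/2\le s\le2$. If $[\Delta(t)-\Delta(u)]^2>192\ell(t-u)$, then $p_{ut}\le\rho^{-4}$, so all such pairs together contribute at most 4 to $\psi''$. Thus $\psi''\le32\ell\zeta+4$. As $\zeta'=-s\psi''$, Gronwall's inequality yields

$$0\le\psi''(s)\le C\ell b\qquad\text{for }|s-1|\le1/(2\ell).\tag{11}$$

*Step 3: comparison.* Put

$$\Psi(z)=\mathbf E\max_I\big[A+B-\Delta+z(\Delta+A)\big].$$

Evaluating at the maximizer for $z=0$ shows that

$$z\,\mathcal E_0\le\Psi(z)-\Psi(0)\qquad\text{for all }z.\tag{12}$$

Apply Lemma 4 independently on the two sides of $q^*$, with $p\le2\rho$. The process $(1+z)\sqrt2W_1+2W_2$ has the law of $a_zW$, where

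$$a_z=\sqrt{[2(1+z)^2+4]/6}=1+z/3+O(z^2).$$

Let $|z|\le y\le1/(8\ell)$. By (8) and (10), this process differs from $(1+z)A+B$ on $I$ by at most

$$CK\sqrt{b+\Delta}\le y^2(b+\Delta)+CK^2/y^2 .$$

Hence, up to an error $y^2b+C\ell/y^2$, the value $\Psi(z)$ lies between the two numbers $a_z\psi\big((1-z\pm y^2)/a_z\big)$. Taylor's formula with (9) and (11) gives

$$|\Psi(z)-\psi(1)-z\mathcal B_0|\le C(y^2\ell b+\ell/y^2).$$

Using this for $z=0,\pm y$ in (12), we obtain

$$|\mathcal E_0-\mathcal B_0|\le C(y\ell b+\ell/y^3).$$

The choice $y=\min\{1/(8\ell),\,b^{-1/4}\}$ completes the proof. $\square$

*Proof of Corollary 1.* The degree $Q$ is an oracle, and $r\asymp Q$ because $\alpha>1$. The function $\Delta$ is convex, and $Q^{-1/3}\Delta(\lfloor Q^{2/3}u\rfloor)\to\alpha u^2/2$ locally uniformly. By convexity, for large $Q$,

$$\Delta(t)\ge(\alpha/4)\big(|t|Q^{-1/3}-Q^{1/3}\big).$$

So $Q^{-2/3}\tilde\tau$ is tight, and $Q^{-1/3}\max(2W-\Delta)$ has uniformly exponential tails. Also

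$$0\le\Delta(\tilde\tau)+\tfrac13W(\tilde\tau)\le\tfrac43\max(2W-\Delta).$$

The argmax continuous mapping theorem, uniform integrability and Brownian scaling now give

$$Q^{-1/3}\mathcal B\to(72/\alpha)^{1/3}\,\mathbf E\big[Y^2+\tfrac13w(Y)\big].$$

By scaling, $\mathbf E\max_u[sw(u)-u^2]$ is proportional to $s^{4/3}$. Differentiating at $s=1$ gives $\mathbf Ew(Y)=4\mathbf EY^2$. Finally, the error in Theorem 2 is $O(Q^{1/4}\log Q)$. $\square$

3.3. PROOF OF THEOREM 3. By (8), the set $I$ lies in an interval of length $r+\rho^{3/4}$. Brownian scaling and (3) give $\mathcal B_0\le\kappa\sqrt{r+\rho^{3/4}}$. Together with Theorem 2 and the bound $\kappa<2$ proved below, this yields (4).

*Optimality.* Fix $T=\{t_1<\dots<t_p\}$ and $g$ as in (3). For large $r$, put

$$q_i=\lfloor rt_i\rfloor,\qquad u_i=r+\sqrt r\,g(t_i)-q_i,\qquad q_{p+1}=N=\lceil3r\rceil,\qquad u_{p+1}=0 .$$

The $u_i$ are nonincreasing. Set $\theta_{q_i}^2=u_{i-1}-u_i$ for $2\le i\le p+1$, set $\theta_{q_1}^2=2r$ if $q_1>0$, and let all other coordinates vanish. Then $r(\theta)=r$ and

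$$\Delta(q)=\sqrt r\,g(t_i)+q-q_i\qquad\text{for }q_i\le q<q_{i+1},\ 1\le i\le p,$$

while $\Delta(q)\ge r$ at the remaining points.

The maximum of $W(q_i+j)-W(q_i)-j$ over $j\ge0$ and its location are bounded in probability, uniformly in $r$. Center $W$ at an oracle. Then the nonnegative variables $[\Delta(\tilde\tau)+W(\tilde\tau)/3]/\sqrt r$ converge in law to the corresponding variable in (3). Fatou's lemma and Theorem 2 give

$$\liminf_{r\to\infty}\mathcal E/\sqrt r\ge\mathbf E\big[g(\tau_g)+\tfrac13W(\tau_g)\big].$$

This proves optimality. Maximizing $(\kappa+o(1))\sqrt r-\gamma(m+r)/(1-\gamma)$ over $r$ gives the asymptotics of $a(\gamma)$.

*The bound $\kappa>1.47$.* Take ever finer grids containing $1/2$, with $g(1/2)=0$ and $g=x\sqrt3$ elsewhere. By the reflection principle, $M=[\max_{[0,1]}W-W(1/2)]/\sqrt3$ satisfies $\mathbf P(M>u)=4\bar\Phi(u)[1-\bar\Phi(u)]$ for $u\ge0$. Therefore

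$$\kappa\ge\sqrt3\,\mathbf E[x+M/3;\,M>x].$$

At $x=0.85$ the right-hand side equals $1.471\ldots$

*The bound $\kappa<2$.* We borrow the integration by parts behind the virtual values of Myerson (1981). Let $g(t_0)=0$, and put

$$V(t)=\frac{W(t)-W(t_0)}{\sqrt6},\qquad X=V(0)+V(1),\qquad h(t)=|t-t_0|.$$

Then $X\sim\mathcal N(0,1)$, and $V^\circ=V-Xh$ is independent of $X$.

Given $V^\circ$, the variable $M=\max_T(V-g/\sqrt6)$ is a nonnegative Lipschitz function of $X$ with derivative $h(\tau_g)\ge0$. With the Mills ratio $\mu=\bar\Phi/\varphi$, Tonelli's theorem gives $\mathbf E\mu(X)h(\tau_g)\le\mathbf EM$. Hence

$$\frac1{\sqrt6}\mathbf E\big[g(\tau_g)+\tfrac13W(\tau_g)\big]=\mathbf E\big[\tfrac43V(\tau_g)-M\big]\le\tfrac43\,\mathbf E\Lambda(y(X)),\tag{13}$$

where

$$y(x)=x-\tfrac34\mu(x),\qquad\Lambda(x)=\mathbf E\max_{[0,1]}(V^\circ+xh).$$

The function $y$ is increasing, and $\Lambda$ is nonnegative, nondecreasing and convex. Moreover,

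$$\mathbf E\Lambda(X)=\sqrt{2/\pi},\qquad\Lambda(-x)\le\mathbf E\max_{[0,1]}(V-xh)\le\frac3{4x}\quad(x>0).\tag{14}$$

The first inequality is Jensen's. The second holds because the maxima on the two sides of $t_0$ are dominated by independent exponential variables of rate $2x$.

The function $1/\mu$ is convex (Sampford (1953)), and $\mu'(x)=x\mu(x)-1$. Bounding $1/\mu$ below by its tangent at $x$, we get for $x\ge0$

$$\log\frac{\bar\Phi(y(x))}{\bar\Phi(x)}=\int_{y(x)}^x\frac{\mathrm du}{\mu(u)}\ge\frac34-\frac9{32}\big[1-x\mu(x)\big]\ge\frac{15}{32}.$$

With $\lambda=e^{-15/32}$, this comparison of tails implies $\mathbf E[\Lambda(y(X));X\ge0]\le\lambda\,\mathbf E[\Lambda(X);X\ge y(0)]$. Thus

$$\mathbf E\Lambda(y(X))\le\lambda\sqrt{2/\pi}+\int_{-\infty}^0\Lambda(y(x))\big[\varphi(x)-\lambda\varphi(y(x))y'(x)\big]\,\mathrm dx .$$

The bracket is positive. Indeed, for $x\le0$ we have $v=-\frac34x\mu(x)\ge0$ and $\mu^2(x)\ge\pi/2$, so

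$$\frac{\varphi(x)}{\varphi(y(x))y'(x)}=\frac{\exp\{v+9\mu^2(x)/32\}}{7/4+v}\ge\tfrac47e^{9\pi/64}>\lambda .$$

We may therefore insert (14) in the integral. By (13),

$$\frac\kappa{\sqrt6}\le\frac{4\lambda}3\sqrt{\frac2\pi}+\int_0^\infty\frac{\varphi(x)\,\mathrm dx}{x+\frac34\mu(-x)}-\lambda\int_{\frac34\sqrt{\pi/2}}^\infty\frac{\varphi(x)}x\,\mathrm dx .$$

The first integral is less than $0.226$ and the second exceeds $0.126$. So $\kappa<0.813\sqrt6<2$. $\square$

3.4. PROOF OF PROPOSITION 1. Fix the first $m$ coefficients at zero, and let the other $N$ be i.i.d. $\mathcal N(0,1)$. Then $r\le N$ and $\mathbf E[\theta_k\mid Z]=Z_k/2$. For any rule,

$$\mathbf EL(\tilde q)=\mathbf E\|\theta\|^2+\mathbf E\sum_{k\le\tilde q}(Z_k^2-2\theta_kZ_k)=\mathbf E\|\theta\|^2 .$$

On the other hand, $r=\|\theta\|^2-\max_q\sum_{k\le q}(\theta_k^2-1)$. The first identity in (5) holds for any random walk with integrable steps. So the average excess risk equals

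$$\sum_{k\le N}\frac{\mathbf E(\chi_k^2-k)_+}k\sim2\sqrt{N/\pi}.\qquad\square$$

## 4. Numerical Comparison

The table compares our results with (1) for $m=2$. Its entries come from the formulas above and involve no simulation. The last row uses the value $\mathbf EY^2\approx0.2636$ from Groeneboom and Wellner (2001).

| Quantity | Bound from (1) | True value |
|---|---|---|
| Worst ratio of risk to oracle risk | about $16$ | $1+c_0/2\approx2.284$ |
| $a(\gamma)$ for leading constant $2.28$ | about $31$ | $c_0-2.56\approx0.008$ |
| $\lim_{\gamma\to0}\gamma\,a(\gamma)$ | $6$ | $\kappa^2/4\in(0.54,1)$ |
| $\mathcal E(\theta)$ in Corollary 1 | of order $Q^{1/2}$ | asymptotically about $2.56\,(Q/\alpha)^{1/3}$ |

For $m=1$ the worst oracle efficiency is $1/(1+c_0)\approx0.280$. Cao and Golubev (2005) report a minimal efficiency near $0.3$ in their simulations, which agrees with this value if the constant fit was allowed there.

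Two questions remain open. We have no closed form for $\kappa$, and we do not know $a(\gamma)$ for a fixed leading constant between $1$ and $2.28$.
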